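# Tight bounds on scenario reduction for robust transshipment under consistent flow constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust transshipment under consistent flow constraints asks for one integral flow per demand scenario, such that all flows agree on a set of fixed arcs and the largest cost is minimal. With a unique source and a unique sink, two scenarios are known to determine the optimum. We study how many of the given scenarios must be kept if there are $\tau\ge3$ terminals and a factor $\alpha\ge1$ may be lost. For all fixed $\tau$ and $\alpha$, we determine the worst-case number up to a constant factor, in terms of the largest variation $\Delta$ of a balance.

The number is $\Theta(1)$ for $\alpha\ge2$ and $\Theta(\Delta^{(\tau-1)(\tau-2)/\tau})$ for $\alpha=1$. In between it is $\Theta((\log\Delta)^e)$, where $e\in\{1,\dots,\tau-2\}$ is an explicit step function of $\alpha$. The lower bounds hold on acyclic digraphs with a unique source. The upper bounds hold on all digraphs. We also construct three-terminal instances with $O(n^2)$ arcs in which an exact reduction must keep $2^n$ scenarios. In the continuous relaxation, by contrast, a number of scenarios depending only on $\tau$ and $\varepsilon$ determines the optimal value within $1+\varepsilon$.

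## 1 Introduction

This paper concerns the *robust transshipment problem under consistent flow constraints* (RobT≡) of Büsing, Koster and Schmitz [7]. It models transport that is partly contracted before the demand is known. The contracted amounts are the flows on fixed arcs, and the remaining flow adapts to the scenario.

The tractability of the problem is closely tied to the number of scenarios that matter. With a unique source and a unique sink, only the smallest and the largest supply matter [6, 7]. On series-parallel (SP) digraphs, a constant number of scenarios permits a pseudo-polynomial algorithm [7]. We ask how far the two-scenario principle extends to more terminals, either exactly or within a factor $\alpha$.

Our results are as follows. First, the principle fails as soon as there is a second sink. There are acyclic networks of bounded pathwidth with $O(n^2)$ arcs in which none of $2^n$ scenarios can be dropped without changing the optimum. Second, it survives with a loss of a factor 2, and with no smaller loss. For $\tau$ terminals, a number of scenarios that depends only on $\tau$ achieves this factor, and they can be chosen without seeing the network. Third, we determine the whole trade-off for every fixed $\tau\ge3$. The table shows the order of the worst-case number of scenarios, where $\Delta$ bounds the variation of each balance.

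| | $\alpha\ge2$ | $\frac32\le\alpha<2$ | $\frac43\le\alpha<\frac32$ | $1<\alpha<\frac43$ | $\alpha=1$ |
|---|---|---|---|---|---|
| $\tau=3$ | $1$ | $\log\Delta$ | $\log\Delta$ | $\log\Delta$ | $\Delta^{2/3}$ |
| $\tau=4$ | $1$ | $\log\Delta$ | $\log^2\Delta$ | $\log^2\Delta$ | $\Delta^{3/2}$ |
| $\tau=5$ | $1$ | $\log\Delta$ | $\log^2\Delta$ | $\log^3\Delta$ | $\Delta^{12/5}$ |

Finally, we show that for the optimal value the threshold 2 is caused by integrality. If fractional flows are allowed, a number of scenarios depending only on $\tau$ and $\varepsilon$ gives the factor $1+\varepsilon$.

Section 2 reviews related work, and Section 3 gives the definitions and the main theorem. Section 4 proves the lower bounds. Section 5 proves the upper bounds and treats the relaxation. Section 6 concludes.

## 2 Related work

Büsing, Koster and Schmitz introduce consistent flow constraints in [6], where they prove the two-scenario principle by convexity. In [7], they show that the uncapacitated problem is strongly NP-hard on acyclic digraphs and weakly NP-hard on SP digraphs, and they solve several special cases in polynomial time. For $r$ fixed arcs, Doignon's theorem [8] implies that $2^r$ scenarios determine the optimal value. Helly's theorem gives $r+1$ for the relaxation. Both bounds grow with the network. We know of no earlier bound for three or more terminals that is independent of both the network and the balances.

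Goerigk and Khosravi [12] study scenario reduction for robust problems with uncertain costs, with guarantees that depend on the given scenarios. Problem-driven and learned reductions appear in [9, 13]. Column-and-constraint generation [16] adds one scenario per iteration until the restricted optimum is close enough to the true one. Our lower bounds therefore also bound the number of its iterations.

Several of our tools come from elsewhere. Papadimitriou and Yannakakis [15] approximate Pareto sets by geometric grids. Alon et al. [1] prove that majority tournaments have small dominating sets. Bazgan et al. [4] combine the two to obtain approximate Pareto sets that are exact in half of the objectives, and our algorithm builds on this combination. The truncation of potentials in Lemma 4 is standard in discrete convex analysis [14]. Lemma 3 is the classical argument for the neighborliness of cyclic polytopes [11]. Gadgets in which two flows cross the same arcs along different routes appear in [7] and, for two commodities, in [5].

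## 3 Definitions & notations

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$, and we extend functions to sets by summation.

An instance consists of a digraph $G=(V,A^{\rm fix}\cup A^{\rm free})$ with arc costs $c\in\mathbb Z_{\ge0}$, and balances $b^\lambda:V\to\mathbb Z$ with $b^\lambda(V)=0$ for each $\lambda$ in a finite set $\Lambda$ of scenarios. A $b^\lambda$-flow is a non-negative integral flow with net outflow $b^\lambda(v)$ at each vertex $v$. There are no capacities.

A *terminal* is a vertex whose balance is non-zero in some scenario. We denote the set of terminals by $T$ and put $\tau=|T|=d+1$. The *spread* is $\max_{v,\lambda,\lambda'}|b^\lambda(v)-b^{\lambda'}(v)|$.

A *load* is a function $\ell:A^{\rm fix}\to\mathbb Z_{\ge0}$. Let $\varphi(\ell,\lambda)$ be the least cost of a $b^\lambda$-flow that equals $\ell$ on the fixed arcs, and $\infty$ if there is none. For $\emptyset\ne\Lambda'\subseteq\Lambda$, put
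$$\Phi(\ell,\Lambda')=\max_{\lambda\in\Lambda'}\varphi(\ell,\lambda),\qquad \operatorname{opt}(\Lambda')=\min_\ell\Phi(\ell,\Lambda').$$
The RobT≡ problem is to attain $\operatorname{opt}(\Lambda)$. We consider only feasible instances. A reduced scenario set may be required to preserve the value, a solution, or the cost of every load.

**Definition 1.** Let $\alpha\ge1$. A non-empty set $\Lambda'\subseteq\Lambda$ is

- an *$\alpha$-certificate* if $\operatorname{opt}(\Lambda)\le\alpha\operatorname{opt}(\Lambda')$,
- an *$\alpha$-substitute* if some load $\ell$ that is optimal for $\Lambda'$ satisfies $\Phi(\ell,\Lambda)\le\alpha\operatorname{opt}(\Lambda)$,
- an *$\alpha$-core* if $\Phi(\ell,\Lambda)\le\alpha\,\Phi(\ell,\Lambda')$ for every load $\ell$.

A core is both a certificate and a substitute, as one sees by taking $\ell$ optimal for $\Lambda'$. We therefore prove upper bounds for cores and lower bounds for the other two notions. The exponent changes at the values
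$$\alpha_e=1+\frac{\lfloor (d-e)/2\rfloor}{\lfloor (d+e)/2\rfloor},\qquad 2=\alpha_0>\alpha_1>\dots>\alpha_{d-1}=1 .$$

**Theorem 1.** *Fix $\tau=d+1\ge3$ and $\alpha\ge1$. Let $K(\Delta)$ be the least number such that every feasible instance with $\tau$ terminals and spread at most $\Delta$ has an $\alpha$-certificate with at most $K(\Delta)$ scenarios. As $\Delta\to\infty$,*
$$K(\Delta)=\begin{cases}\Theta\big((\log\Delta)^e\big)&\text{if }\alpha>1,\text{ where }e=\min\{i:\alpha_i\le\alpha\},\\ \Theta\big(\Delta^{d(d-1)/(d+1)}\big)&\text{if }\alpha=1.\end{cases}$$
*The same holds for substitutes and for cores. It also holds if only acyclic networks with a unique source are admitted.*

Theorem 1 follows from Theorems 2–5. The next example shows where the factor 2 comes from.

**Example 1.** Let $D,L\ge2$ be integers. For $i\in[2]$, take vertices $s=v_{i,L},\dots,v_{i,0}=t_i$. For $j\in[L]$, join $v_{i,j}$ to $v_{i,j-1}$ by a fixed and a free arc of cost 0, and join $v_{i,j-1}$ to a further vertex $t$ by a free arc of cost $D^{L-j}$. Add a free arc $(s,t)$ of cost 0. This is an SP digraph whose two branches resemble the maximum split instance of [7].

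The scenarios are the $L$ pairs $q\in[L]^2$ with $q_1+q_2=L+1$. In scenario $q$, vertex $t_i$ demands $D^{q_i-1}$, vertex $t$ demands $2D^L$, and $s$ supplies the total. Let $\ell_q$ put $D^{q_i}$ units on the fixed arc entering $v_{i,q_i-1}$ for $i\in[2]$, and nothing elsewhere. Any surplus takes the cheapest available arc to $t$, so
$$\varphi(\ell_q,q')=\sum_{i=1}^2D^{L-q_i}\big(D^{q_i}-D^{q_i'-1}\big)^+ .$$
This equals $2(1-1/D)D^L$ for $q'=q$. Otherwise one term vanishes and the sum is at most $D^L$. For $\alpha<2(1-1/D)$, the only $\alpha$-core is thus $\Lambda$.

The example says nothing about certificates or substitutes, because the zero load costs nothing. For these notions we need a network that rules out all unintended loads.

## 4 Lower bounds for acyclic digraphs

In Section 4.1, we construct an instance whose loads encode the solutions of an integer program and which uses only $d+1$ terminals. We apply it to approximate reduction in Section 4.2 and to exact reduction in Section 4.3.

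### 4.1 Relay instance

Fix $d\ge2$ and a power of two $X\ge2$. Let $P\subseteq\{0,\dots,X\}^d$ be a set of *profiles* that contains $0$ and $X\mathbf 1_1,\dots,X\mathbf 1_d$, where $\mathbf 1_i$ is the $i$-th unit vector.

A *program* is a sequence of instructions, cut into $d$ consecutive and possibly empty *phases*. There are three kinds of instructions, where $1\le k\le3$.

- $\mathrm{split}(y_1,\dots,y_k)$ introduces new non-negative integer variables with sum $X$.
- $\mathrm{cover}(y_1,\dots,y_k)$ requires $y_1+\dots+y_k\ge X$ for earlier variables, which need not be distinct.
- $\mathrm{toll}(y,w)$ in phase $i$, for an earlier variable $y$ and $w\in\mathbb Z_{\ge0}$, charges $w(x_i-y)^+$ to profile $x$.

Each variable also has a non-negative integral *price* per unit, which is zero unless stated. A *solution* is an assignment that satisfies all splits and covers. Its *charge* $g(x)$ is the sum of all tolls and prices paid. A variable is *alive* from its split to its last occurrence. The *width* of the program is the largest number of variables alive at once.

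**Construction of the relay instance.** A *lane* from $u$ to $v$ consists of two new vertices, an *inlet* $p$ and an *outlet* $o$, and the free arcs $(u,o)$, $(p,o)$, $(p,v)$. Suppose that fixed arcs bring $y$ units to $p$ and take $y$ units from $o$. Then the lane can forward any amount $\xi\le y$ from $u$ to $v$, by sending $\xi$ along $(u,o)$ and $(p,v)$, and $y-\xi$ along $(p,o)$. The load thus acts as a capacity.

A *stage* from $u$ to $v$ consists of up to three lanes from $u$ to $v$ and possibly a free *toll arc* $(u,v)$. A *valve* is a stage with one lane and no toll arc, together with a fixed *feed arc* from the source $s$ to its inlet.

Put $t_0=s$. Phase $i$ becomes a series of stages from $t_{i-1}$ to $t_i$. Each instruction of the phase contributes a valve followed by a *main stage*:

- for a split, the main stage is a second valve;
- for a cover, it has one lane for each entry;
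- for $\mathrm{toll}(y,w)$, it has one lane for $y$ and a toll arc of cost $w$.

The phase ends with a *closing valve*, whose outlet is joined to $t_i$ by a fixed *drain arc*. The outlet of the first valve of each instruction is joined to $t_d$ by a fixed drain arc.

Each variable $y$ receives a *wire* of fixed arcs. The wire leads from the outlet of the main stage of its split to the inlet of the first lane for $y$, from the outlet of each lane for $y$ to the inlet of the next, and from the last outlet to $t_d$. If $y$ has no lane, the wire is a single arc to $t_d$. The first arc of the wire has the price of $y$ as its cost. All costs not yet specified are zero.

Let $R$ be the number of valves. The scenarios are the profiles $x\in P$, with balances
$$b^x(s)=x_1+RX,\qquad b^x(t_i)=x_{i+1}-x_i-X\quad(1\le i<d),\qquad b^x(t_d)=-x_d-(R-d+1)X,$$
and zero elsewhere. Thus $s$ is the unique source, $t_1,\dots,t_d$ are the sinks, and the spread is at most $2X$.

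**Properties of the relay instance.** The next lemma shows that loads can do no better than solutions of the program.

**Lemma 1.** *The relay instance of a program with $n$ instructions and width $w$ is acyclic, has $O(n+d)$ arcs, and has pathwidth at most $w+O(1)$. Moreover:*

*(i) For every solution with charge $g$, some load $\ell$ satisfies $\varphi(\ell,x)\le g(x)$ for all $x\in P$.*

*(ii) For every load $\ell$ with $\Phi(\ell,P)<\infty$, some solution has a charge $g$ with $g(x)\le\varphi(\ell,x)$ for all $x\in P$.*

*Proof.* Order the vertices stage by stage and lane by lane, with each inlet before its outlet. All arcs then point forward. For a path decomposition, take one bag per stage. It contains the vertices of the stage, $s$, $t_d$, and the tail of each wire arc that leads from an earlier stage to an inlet of this or a later stage. There is at most one such arc per alive variable.

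(i) Put $X$ on all feed and drain arcs, and the value of each variable on its wire. In scenario $x$, let every stage of phase $i$ forward $x_i$ units. Valves and cover stages have capacity at least $X$. A toll stage sends $(x_i-y)^+$ units along its toll arc and the rest through its lane. All balances are met, and the cost is $g(x)$.

(ii) For each $x\in P$, take a cheapest flow with load $\ell$. For a stage from $u$ to $v$ in phase $i$, let $\mathrm{in}(x)$ be the flow on its free arcs leaving $u$, and $\mathrm{out}(x)$ the flow on its free arcs entering $v$.

We claim that the *offsets* $\mathrm{in}(x)-x_i$ and $\mathrm{out}(x)-x_i$ do not depend on $x$. For the first stage, $\mathrm{in}(x)-x_1$ equals $RX$ minus the total feed load. Within a stage, $\mathrm{out}(x)-\mathrm{in}(x)$ is the load entering its inlets minus the load leaving its outlets. Between two stages of a phase the offset is unchanged. At $t_i$, $1\le i<d$, it changes by the drain load minus $X$. This proves the claim.

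By scenario $0$, all offsets are non-negative. In particular, the total feed load is at most $RX$. In a valve of phase $i$, the feed load is at least $\mathrm{out}(X\mathbf 1_i)$, which is $X$ plus the outgoing offset. There are $R$ valves, so every feed load equals $X$ and every valve has outgoing offset $0$. Consequently, every main stage has incoming offset $0$.

Give each variable the load on the first arc of its wire. The main stage of a split has both offsets zero, so exactly $X$ units leave its outlet. Hence the splits are satisfied. In scenario $0$, no flow uses an arc $(u,o)$ of a main stage. The load leaving an outlet is therefore at most the load entering the corresponding inlet. It follows that each lane for $y$ receives at most $y$ units at its inlet.

For a cover or toll stage in phase $i$, we obtain that $x_i\le\mathrm{out}(x)$, and that $\mathrm{out}(x)$ is at most the sum of the variables of its lanes plus the flow on its toll arc. Scenario $X\mathbf 1_i$ shows that every cover is satisfied. Every toll arc carries at least $(x_i-y)^+$ units, so the flow costs at least $g(x)$. ∎

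Programs can do arithmetic. A *number* is a variable $y$ introduced by $\mathrm{split}(y,\bar y)$. The instruction $\mathrm{cover}(\bar y,y')$ expresses $y\le y'$, and $\mathrm{cover}(y)$ expresses $y=X$. The equation $y_1+y_2=y_3$ is expressed by
$$\mathrm{cover}(y_1,y_2,\bar y_3),\quad \mathrm{split}(r_1,r_2,r_3),\quad \mathrm{cover}(r_1,\bar y_1),\quad \mathrm{cover}(r_2,\bar y_2),\quad \mathrm{cover}(r_3,y_3).$$
Indeed, these give $y_3\le y_1+y_2\le r_1+r_2\le y_3$, and conversely we may take $r=(y_1,y_2,X-y_3)$.

The constant 1 is the start of a chain of $\log_2X$ doublings that ends in $X$. Multiplication by a constant in $[X]$ takes $O(\log X)$ additions and constant width, and no intermediate value exceeds the product. We may therefore use linear equations and inequalities with coefficients in $[X]$ on both sides, provided that no side exceeds $X$ in a solution. Each term costs $O(\log X)$ instructions, and only the partial sums need to stay alive.

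The following lemma turns a program into a lower bound.

**Lemma 2.** *Let $\emptyset\ne Q\subseteq P$, and let $h\ge0$ and $H>\alpha(h+1)$ be integers. Consider a program with numbers $z,z'$ of price zero and the equation $z+z'=1$. Suppose that solutions with $z=0$ exist and all have charge $0$. Suppose also that the charges of the solutions with $z=1$ are exactly functions $g_q$, $q\in Q$, with*
$$g_q(q)\ge H\qquad\text{and}\qquad g_q(x)\le h\quad\text{for }x\in P\setminus\{q\}.$$
*If $z'$ is given price $H$, every $\alpha$-certificate of the relay instance contains $Q$. If it is given price $h+1$, every $\alpha$-substitute contains $Q$.*

*Proof.* Let $\Lambda'$ miss some $q\in Q$. By Lemma 1(i), $\operatorname{opt}(\Lambda')\le h$. With price $H$, Lemma 1(ii) gives $\operatorname{opt}(P)\ge H>\alpha h$, so $\Lambda'$ is not an $\alpha$-certificate.

With price $h+1$, we have $\operatorname{opt}(P)\le h+1$. Let $\ell$ be optimal for $\Lambda'$ and feasible in all scenarios. The solution from Lemma 1(ii) has charge at most $h$ on $\Lambda'$, so it has $z=1$. Hence $\Phi(\ell,P)\ge H>\alpha\operatorname{opt}(P)$. ∎

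### 4.2 Approximate reduction

In Example 1, each scenario exceeds each other one in one of two coordinates. The next lemma, proved in Appendix A, gives the generalization we need.

**Lemma 3.** *Let $v\in\mathbb R^m\setminus\{0\}$ and $k\ge1$. If $\sum_ii^rv_i=0$ for $r=0,\dots,2k-2$, then $v$ has at least $k$ positive entries.*

**Theorem 2.** *Fix $d\ge2$, $e\in[d-1]$ and $1\le\alpha<\alpha_{e-1}$. For all large $\Delta$, there is a feasible instance of spread at most $\Delta$ in which every $\alpha$-certificate has $\Omega((\log\Delta)^e)$ scenarios. It is acyclic and has a unique source, $d$ sinks, $O(\log^2\Delta)$ arcs and pathwidth $O(d)$. The same holds for $\alpha$-substitutes.*

*Proof.* Put $k=\lfloor(d-e+1)/2\rfloor\ge1$ and $m=e-1+2k\le d$. Then $\alpha_{e-1}=m/(m-k)$. Choose a power of two $D$ with $m(1-1/D)>\alpha(m-k)$. Let $L$ be maximal with $2D^L\le\Delta$, and put $X=D^L$.

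For $q\in[L]^m$, each of the $2k-1$ moments $\sum_ii^rq_i$, $0\le r\le2k-2$, takes $O(L)$ values. Hence there is a set $C$ of $\Omega(L^{m-2k+1})=\Omega(L^e)$ vectors with common moments $M_r$. For large $L$, all $M_r$ are at most $X$.

For $q\in C$, define the profile $x^q$ by $x^q_i=X-D^{q_i-1}$ for $i\le m$ and $x^q_i=0$ for $i>m$. Let $Q=\{x^q:q\in C\}$ and $P=Q\cup\{0,X\mathbf 1_1,\dots,X\mathbf 1_d\}$.

For $i\in[m]$, $j\in[L]$ and $0\le r\le 2k-2$, the program imposes
$$z+z'=1,\qquad\sum_jz_{ij}=z,\qquad\sum_{i,j}i^rj\,z_{ij}=M_rz,\qquad y_{ij}=D^jz_{ij},$$
and contains $\mathrm{toll}(\bar y_{ij},D^{L-j})$ in phase $i$. If the pairs $(i,j)$ are processed in lexicographic order, it has $O(L^2)$ instructions and width $O(d)$.

For $z=0$, the charge is zero. For $z=1$, the numbers $z_{ij}$ encode an arbitrary $q\in C$, and the charge is
$$g_q(x)=\sum_{i=1}^mD^{L-q_i}\big(x_i-X+D^{q_i}\big)^+ .$$
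Each term is at most $X$, and $g_q(x^q)=mX(1-1/D)=:H$.

Let $q'\in C\setminus\{q\}$. By Lemma 3, $q'_i>q_i$ for at least $k$ indices, and the corresponding terms of $g_q(x^{q'})$ vanish. So $g_q(x^{q'})\le(m-k)X=:h$. At the profiles $0$ and $X\mathbf 1_i$, at most one term is positive, so the charge is again at most $h$. For large $L$ we have $H>\alpha(h+1)$, and Lemmas 1 and 2 complete the proof. ∎

### 4.3 Exact reduction

We use a theorem of Bárány and Larman [3]: for fixed $d\ge2$, the convex hull of the integer points in the ball of radius $X$ around $0\in\mathbb R^d$ has $\Theta(X^{d(d-1)/(d+1)})$ vertices.

**Theorem 3.** *The following statements hold for feasible acyclic instances with a unique source, and they also hold with substitutes in place of certificates.*

*(i) For fixed $d\ge2$ and all large $\Delta$, there is an instance with $d$ sinks and spread at most $\Delta$ in which every $1$-certificate has $\Omega(\Delta^{d(d-1)/(d+1)})$ scenarios.*

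*(ii) For every $n\ge1$, there is an instance with two sinks, $O(n^2)$ arcs and pathwidth $O(1)$ in which every $1$-certificate has at least $2^n$ scenarios.*

*Proof.* (i) Let $X$ be the largest power of two with $2X\le\Delta$. Let $P$ consist of the non-negative integer points of the ball of radius $X$. Every vertex of the integer hull of the ball is the unique maximizer of an integral linear function without zero coefficients. By symmetry, the coefficients can be taken positive for a set $Q$ of at least a $2^{-d}$ fraction of the vertices. These vertices lie in $P$, since flipping a negative coordinate would increase the function.

For $q\in Q$, let $w^q$ be such a positive coefficient vector. Scale these vectors so that all entries are even and $w^q\cdot q$ has the same value $H$ for all $q$. Then $w^q\cdot x\le H-2$ for $x\in P\setminus\{q\}$.

The program imposes $z+z'=1$, $\sum_qz_q=z$ and $y_q=Xz_q$. It contains $\mathrm{toll}(\bar y_q,w^q_i)$ in phase $i$, for all $q$ and $i$. Its charges are $0$ for $z=0$ and the functions $w^q\cdot x$ for $z=1$. Lemma 2 applies with $h=H-2$.

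(ii) Put $N=2^n$ and $X=N^2$. Let $P$ consist of $0$ and the profiles $x^p=(Np,X-p^2)$ for $0\le p\le N$. Note that $x^N=X\mathbf 1_1$ and $x^0=X\mathbf 1_2$. For $0\le i<n$, the program imposes
$$z+z'=1,\qquad z_i+z_i'=z,\qquad q=\sum_i2^iz_i,$$
$$m_i+m_i'=q,\qquad m_i\le Nz_i,\qquad m_i'\le Nz_i',\qquad y+\sum_i2^im_i=Xz .$$
These force $m_i=z_iq$ and hence $y=Xz-q^2$. Give $y$ the price $N$. Add tolls of weight $2^{i+1}$ on the complements of the numbers $Xz_i$ in phase 1, and a toll of weight $N$ on the complement of $Xz$ in phase 2. Processing one index $i$ at a time takes $O(n^2)$ instructions and constant width.

For $z=0$, the charge is zero. For $z=1$, every $q\in\{0,\dots,N-1\}$ is possible, and its charge is $g_q(x)=2qx_1+Nx_2+N(X-q^2)$. Thus
$$g_q(x^p)=N\big(2X-(p-q)^2\big),\qquad g_q(0)\le NX .$$
Lemma 2 applies with $Q=\{x^0,\dots,x^{N-1}\}$, $H=2NX$ and $h=H-N$. ∎

## 5 Upper bounds for general digraphs

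In Section 5.1, we compare scenarios through a chain of terminal cuts. In Section 5.2, we select scenarios by letting these cuts vote. In Section 5.3, we turn to fractional flows.

### 5.1 Structural results

For $S\subseteq T$, the *deficit* of a scenario $\lambda$ is
$$u_S(\lambda)=\max_{\lambda'\in\Lambda}b^{\lambda'}(S)-b^\lambda(S).$$
If the spread is at most $\Delta$, this is an integer in $[0,\tau\Delta]$. For each $S$, we fix an *extreme scenario* $\lambda_S$ of deficit zero. A *chain* is a sequence $S_1\subset\dots\subset S_d\subset T$ with $|S_i|=i$. For a given chain, we abbreviate $u_{S_i}$ by $u_i$.

Fix a load $\ell$, and let $c(\ell)$ be its cost on the fixed arcs. Let $\tilde b^\lambda(v)$ be $b^\lambda(v)$ plus the load entering $v$ minus the load leaving $v$. A *potential* is a function $\pi:V\to\mathbb R$ with $\pi(v)-\pi(v')\le c(a)$ for all free arcs $a=(v,v')$. By duality and integrality of the ordinary transshipment problem,
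$$\varphi(\ell,\lambda)=c(\ell)+\sup_\pi\,\pi\cdot\tilde b^\lambda. \tag{1}$$

Given $\pi$, sort the terminals so that their potentials are $p_1\ge\dots\ge p_{d+1}$. Let $S_i$ consist of the first $i$ terminals, and put $\gamma_i=p_i-p_{i+1}$. We call these the chain and the *gaps* of $\pi$. Every vector $\beta$ that is supported on $T$ and sums to zero satisfies
$$\pi\cdot\beta=\sum_{i=1}^d\gamma_i\,\beta(S_i). \tag{2}$$

**Lemma 4.** *Let $\ell$ be a load.*

*(i) If $\ell$ is feasible in all extreme scenarios, then it is feasible in all scenarios.*

*(ii) Suppose that $\Phi:=\Phi(\ell,\Lambda)=\varphi(\ell,\lambda^*)$ is finite. Then there are a chain and numbers $\gamma_i,W_i\ge0$ with $\sum_iW_i\le\Phi$ such that, for all $\lambda\in\Lambda$,*
$$\Phi-\varphi(\ell,\lambda)\le\sum_{i=1}^d\min\big\{W_i,\ \gamma_i\big(u_i(\lambda)-u_i(\lambda^*)\big)\big\}. \tag{3}$$
*Moreover, $\rho_i:=\gamma_iu_i(\lambda^*)\le\Phi$ for all $i$.*

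*Proof.* (i) By Gale's theorem [10], $\varphi(\ell,\lambda)$ is infinite if and only if $\tilde b^\lambda(U)>0$ for some $U\subseteq V$ that no free arc leaves. In that case the same inequality holds for $\lambda_{U\cap T}$.

(ii) Let $\pi$ be optimal in (1) for $\lambda^*$, and take its chain and gaps. Define
$$\pi_i(v)=\min\{(\pi(v)-p_{i+1})^+,\gamma_i\},\qquad W_i=\pi_i\cdot\tilde b^{\lambda^*}.$$
Since $c\ge0$, applying a non-decreasing 1-Lipschitz function to a potential gives a potential. Hence $\sum_i\pi_i$ is a potential, and so is $\pi-\sum_{i\in J}\pi_i$ for every $J\subseteq[d]$. The former gives $\sum_iW_i\le\Phi$. The latter, with $J=\{i\}$, gives $W_i\ge0$ by optimality of $\pi$.

On the terminals, $\pi_i$ is $\gamma_i$ times the indicator function of $S_i$. Inserting $\pi-\sum_{i\in J}\pi_i$ into (1) and using (2), we get
$$\varphi(\ell,\lambda)\ge\Phi-W(J)-\sum_{i\notin J}\gamma_i\big(u_i(\lambda)-u_i(\lambda^*)\big).$$
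The best choice of $J$ yields (3). For $\lambda=\lambda_{S_i}$, inequality (3) gives $0\le\sum_{j\ne i}W_j-\rho_i$, so $\rho_i\le\Phi$. ∎

By (3), a scenario costs at least $\Phi/2$ if its deficit is no larger than that of $\lambda^*$ on cuts carrying half of the weight $W$. The next lemma supplies such a scenario for all weights at once. We derive it from [1] in Appendix A.

**Lemma 5.** *For every $n$ there is a number $\kappa(n)$ with the following property. Given $n$ linear orders on a finite set $Z$, there is a set $Z'\subseteq Z$ of size at most $\kappa(n)$ such that, for all $z\in Z\setminus Z'$ and all non-negative weights on the orders, some $z'\in Z'$ precedes $z$ in orders of at least half the total weight. For fixed $n$, such a set can be found in polynomial time.*

### 5.2 Selection of scenarios

For $\eta>0$, the *level* of a deficit $u\ge1$ is $\lfloor\log_{1+\eta}u\rfloor$. The deficit $0$ has level $-\infty$. For fixed $\tau$ and $\eta$, there are $O(\log\Delta)$ levels. If $u_i(\lambda)$ and $u_i(\lambda^*)$ have the same level, then the $i$-th term of (3) is at most $\eta\rho_i$.

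The algorithm matches $e$ cuts up to their level and lets the others vote. One voting cut is treated separately, in order to pay for the rounding errors. Put $\eta=1/(2d^4)$, and choose an integer $N$ with $(1+\eta)^{N-1}\ge2$. We regard $-\infty$ as a residue class of its own. Deficits whose levels are distinct but congruent modulo $N$ then differ by a factor of at least 2.

**Algorithm 1**

*Input:* balances $b^\lambda$, $\lambda\in\Lambda$, on $d+1\ge3$ terminals, and $e\in\{0,\dots,d-2\}$

*Output:* an $\alpha_e$-core $\Lambda'$

*Method:*

1. Let $\Lambda'$ be the set of extreme scenarios.
2. For every chain and every partition $[d]=E\cup\{j\}\cup F$ with $|E|=e$:
   - Group the scenarios by the levels of $u_i$, $i\in E$, and by the level of $u_j$ modulo $N$.
   - In each group, form one linear order by increasing $u_i$ for each $i\in F$, with ties broken arbitrarily. Form two more orders by increasing level of $u_j$ that are reverse to each other within each level.
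   - For each group, add to $\Lambda'$ the set that Lemma 5 gives for these orders.
3. Return $\Lambda'$.

**Theorem 4.** *Fix $d\ge2$ and $0\le e\le d-2$. For balances of spread at most $\Delta\ge2$, Algorithm 1 selects $O((\log\Delta)^e)$ scenarios in polynomial time. They form an $\alpha_e$-core of every instance with these balances.*

*Proof.* There are $O((\log\Delta)^e)$ groups, and each contributes a bounded number of scenarios. This gives the size and the running time.

Put $k=\lfloor(d-e)/2\rfloor\ge1$ and $\theta=k/(e+2k)\ge1/d$. Then $\alpha_e=1/(1-\theta)$. Let $\ell$ be a load. By Lemma 4(i), we may assume that it is feasible in all scenarios. In the notation of Lemma 4(ii), we seek $\lambda\in\Lambda'$ with $\Phi-\varphi(\ell,\lambda)\le\theta\Phi$. We may assume $\lambda^*\notin\Lambda'$.

*Choice of the scenario.* Let $B$ consist of $e+1$ indices with the largest weights $W_i$, and put $\mu=\min_{i\in B}W_i$. Let $j\in B$ maximize $d\eta\rho_j-W_j$. Put $E=B\setminus\{j\}$, $F=[d]\setminus B$ and $a=\eta\rho_j$. Comparing $j$ with an index of weight $\mu$, and with each $i\in E$, gives
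$$W_j\le\mu+da,\qquad \eta\rho_i\le a+\theta(W_i-\mu)\quad(i\in E). \tag{4}$$

Consider the group of $\lambda^*$ for this chain and partition. Give weight $W_i$ to the order of each $i\in F$. Give weight $(\mu+\delta)/2$ to each of the two orders of $j$, where $\delta=2d^2a$. Let $\lambda\in\Lambda'$ be the scenario from Lemma 5. Let $I\subseteq F$ index the orders in which $\lambda$ precedes $\lambda^*$, and put $I'=F\setminus I$.

*Reduction to one inequality.* Let $\xi_i$ be the $i$-th term of (3). Then $\xi_i\le0$ on $I$, $\xi_i\le W_i$ on $I'$, and $\xi_i\le\eta\rho_i$ on $E$. Put $\omega=(e+1)\mu+W(F)$. Since $\Phi\ge\omega+\sum_{i\in E}(W_i-\mu)$, inequality (4) gives $\xi(E)\le ea+\theta(\Phi-\omega)$. It therefore suffices to show
$$W(I')+\xi_j+ea\le\theta\omega. \tag{5}$$

Count $j$ with weight $\mu$. The set $F\cup\{j\}$ then has at most $2k+1$ elements, each of weight at most $\mu$. Suppose that it is split into two parts of weights $w\le w'$. One part has at most $k$ elements, so $w\le k\mu$. Hence $\omega=e\mu+w+w'\ge(e/k+2)w+(w'-w)$, that is,
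$$w\le\theta\big(\omega-(w'-w)\big). \tag{6}$$
We now compare the level of $u_j(\lambda)$ with that of $u_j(\lambda^*)$.

*Case 1: it is larger.* Then $\lambda$ precedes $\lambda^*$ in neither order of $j$, so $W(I)\ge W(I')+\mu+\delta$. By (6),
$$W(I')+\mu\le\theta(\omega-\delta)\le\theta\omega-2da.$$
Since $\xi_j\le W_j\le\mu+da$, inequality (5) follows.

*Case 2: it is smaller.* Then $W(I')\le W(I)+\mu+\delta$. Applying (6) to the parts $I'$ and $I\cup\{j\}$ gives $W(I')\le\theta\omega+\delta$. Moreover $u_j(\lambda)\le u_j(\lambda^*)/2$, so $\xi_j\le-\rho_j/2=-d^4a$. Since $d^4\ge2d^2+e$, inequality (5) follows.

*Case 3: the levels agree.* Then $\lambda$ precedes $\lambda^*$ in exactly one order of $j$, so $W(I')\le W(I)$. By (6), $W(I')\le\theta(\omega-\mu)$. Also $\xi_j\le a$. If $\mu\ge d^2a$, then $\theta\mu\ge(e+1)a$ and (5) follows. Otherwise $\mu<d^2\eta\Phi$, and we estimate directly:
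$$\sum_i\xi_i\le d\mu+d\eta\Phi\le2d^3\eta\Phi=\Phi/d\le\theta\Phi .\qquad∎$$

The case $e=0$ extends the reach of the dynamic program in [6, 7].

**Corollary 1.** *On SP digraphs with a constant number of terminals and any number of scenarios, RobT≡ has a pseudo-polynomial 2-approximation algorithm.*

*Proof.* Compute a 2-core of constant size. Find an optimal load for it in pseudo-polynomial time [7, Section 5.1]. Complete this load by one transshipment problem per scenario. ∎

Two ranges of $\alpha$ remain. For $\alpha=1$, we use a theorem of Andrews [2]: for fixed $d\ge2$, a lattice polytope in $\mathbb R^d$ of volume $v>0$ has $O(v^{(d-1)/(d+1)})$ vertices.

**Theorem 5.** *Fix $d\ge2$ and $\alpha>1$. Every instance with $d+1$ terminals and spread at most $\Delta\ge2$ has an $\alpha$-core of size $O((\log\Delta)^{d-1})$ and a $1$-core of size $O(\Delta^{d(d-1)/(d+1)})$. Both depend only on the balances.*

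*Proof.* Use levels with $\eta=(1-1/\alpha)/d$. For each chain, group the scenarios by the levels of $u_1,\dots,u_{d-1}$, and keep a scenario with least $u_d$ from each group. Keep the extreme scenarios as well. For the scenario kept from the group of $\lambda^*$, the right side of (3) is at most $d\eta\Phi=(1-1/\alpha)\Phi$. This gives the $\alpha$-core.

By (1), $\varphi(\ell,\lambda)$ is a convex function of $b^\lambda$. The vertices of the convex hull of the balance vectors thus form a 1-core. After one terminal is omitted, the balance vectors are lattice points in a $d$-dimensional cube of side $\Delta$, and Andrews' theorem gives the bound. If the hull has smaller dimension, we first project it injectively onto that many coordinates, which only improves the bound. ∎

### 5.3 Continuous relaxation

We now allow real loads and flows, and define $\varphi$, $\Phi$ and $\operatorname{opt}$ accordingly. Equation (1) and Lemma 4(i) remain valid. The following lemma is proved in Appendix B.

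**Lemma 6.** *Let $\ell$ be feasible in all scenarios. For each $S\subseteq T$, there is a non-decreasing function $\psi_S:(-\infty,b^{\lambda_S}(S)]\to[0,\varphi(\ell,\lambda_S)]$ such that, for all $\lambda,\lambda'\in\Lambda$,*
$$\varphi(\ell,\lambda)\le\varphi(\ell,\lambda')+\sum_{S\subseteq T}\Big(\psi_S\big(b^\lambda(S)\big)-\psi_S\big(b^{\lambda'}(S)\big)\Big)^+ .$$

**Theorem 6.** *Let $\varepsilon>0$ and $n=\lceil2^\tau/\varepsilon\rceil$. Every feasible instance of the continuous relaxation with $\tau$ terminals has a $(1+\varepsilon)$-certificate with at most $(2n+1)^{2^\tau}+2^\tau$ scenarios.*

*Proof.* By linear programming duality, there is a probability vector $\nu$ on $\Lambda$ with $\sum_\lambda\nu_\lambda\varphi(\ell,\lambda)\ge\operatorname{opt}(\Lambda)$ for every load $\ell$ that is feasible in all scenarios.

For each $S\subseteq T$, sort the scenarios by $b^\lambda(S)$. For $i\in[n]$, mark the first scenario at which the cumulative probability reaches $i/n$. The marked scenarios and the maximal unmarked runs form at most $2n+1$ *blocks*. Each block is a single scenario or has probability at most $1/n$.

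Call two scenarios equivalent if they share a block for every $S$. Let $\Lambda'$ consist of the extreme scenarios and one representative of each equivalence class.

Let $\ell$ be optimal for $\Lambda'$. It is feasible in all scenarios by Lemma 4(i). Apply Lemma 6 to each scenario and its representative, and average with the weights $\nu$. For a given $S$, singleton blocks contribute nothing. The variations of $\psi_S$ over the other blocks sum to at most $\varphi(\ell,\lambda_S)\le\operatorname{opt}(\Lambda')$, and each is weighted by at most $1/n$. Hence $\operatorname{opt}(\Lambda)\le(1+2^\tau/n)\operatorname{opt}(\Lambda')$. ∎

## 6 Conclusion

For every fixed number $\tau\ge3$ of terminals and every fixed factor $\alpha\ge1$, we determined the order of the worst-case number of scenarios that a RobT≡ instance must retain. A bounded number suffices exactly when $\alpha\ge2$. Knowledge of the network does not improve the worst-case order, even on acyclic digraphs with a unique source. For the value of the continuous relaxation, a bounded number suffices for every $\alpha>1$.

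We did not optimize the dependence on $\tau$, and our lower bounds concern subsets of the given scenarios rather than newly constructed ones. On SP digraphs, Example 1 shows that the factor 2 is optimal for cores with four terminals. Whether it is also optimal there for certificates remains open.

## Appendix A

*Proof of Lemma 3.* Suppose that $J=\{i:v_i>0\}$ has fewer than $k$ elements. The polynomial $f(t)=\prod_{i\in J}(t-i)^2$ has degree at most $2k-2$, so $\sum_if(i)v_i=0$. It vanishes on $J$ and is positive elsewhere, where $v_i\le0$. Thus $v$ vanishes outside $J$. Now $\sum_iv_i=0$ forces $v=0$, a contradiction. ∎

*Proof of Lemma 5.* Alon et al. [1] prove the following. For any $2k-1$ linear orders on a finite set, there is a subset of size $O(k\log(k+1))$ such that every other element is preceded by some member of the subset in at least $k$ of the orders.

A weight vector $w\in\mathbb R^n_{\ge0}$ matters only through the family $\{J\subseteq[n]:w(J)\ge w([n]\setminus J)\}$. There are finitely many such families. The vectors that give one family are described by homogeneous weak and strict inequalities with integer coefficients, so they include an integral vector. Fix one integral vector for each family.

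For each of these vectors $w$, take $2w_i$ copies of the $i$-th order and one further copy of the first, and apply the cited theorem. Suppose that $z'$ precedes $z$ in a majority of the copies, and let $J$ index the original orders in which it does so. Then $2w(J)+1>2w([n]\setminus J)$, so $J$ belongs to the family. The union $Z'$ of the resulting subsets therefore has the required property, and its size is bounded in terms of $n$. For fixed $n$, each subset can be found by enumeration. ∎

## Appendix B

*Proof of Lemma 6.* For a real balance vector $b$ supported on $T$, let $g(b)$ be the least cost of a real $b$-flow with load $\ell$. Put
$$\psi_S(x)=\min\{g(b):b(S)\ge x\}.$$
Both $g$ and $\psi_S$ are value functions of linear programs, so they are convex and piecewise linear where finite. The function $\psi_S$ is non-decreasing and has the stated range.

Let $g(b)$ be finite. Let $f$ be an optimal flow for $b$, and let $\pi$ be an optimal potential with chain $(S_i)$ and gaps $(\gamma_i)$. We claim that
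$$\psi_{S_i}(x')\ge\psi_{S_i}(x)+\gamma_i(x'-x)\qquad\text{for }x'>x:=b(S_i). \tag{7}$$

We may assume that $\psi_{S_i}(x')$ is finite and attained by a flow $f'$. The difference $f'-f$ vanishes on the fixed arcs. Decompose it into cycles and paths between terminals, which use an arc forward only if $f'>f$ on it and backward only if $f'<f$. The paths from $S_i$ to $T\setminus S_i$ have total value at least $x'-x$.

Backward arcs carry positive flow in $f$, so they are tight for $\pi$ by complementary slackness. Each path from $S_i$ to $T\setminus S_i$ therefore has signed cost at least the potential difference of its ends, which is at least $\gamma_i$. Subtract such paths of total value exactly $x'-x$ from $f'$. The result is a non-negative flow with load $\ell$ whose balance on $S_i$ is at least $x$. Its cost is at most $\psi_{S_i}(x')-\gamma_i(x'-x)$, which proves (7).

Now put $\beta=b^\lambda-b^{\lambda'}$ and $b_t=b^{\lambda'}+t\beta$ for $t\in[0,1]$. The functions $g(b_t)$ and $\psi_S(b_t(S))$ are finite, continuous and piecewise linear in $t$. Consider a point $t\in(0,1)$ at which they are all differentiable, and an optimal potential $\pi$ for $b_t$. By (1), $\pi$ is a subgradient of $g$ at $b_t$. By (2), (7) and the monotonicity of the functions $\psi_S$,
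$$\frac{\mathrm d}{\mathrm dt}\,g(b_t)=\sum_i\gamma_i\,\beta(S_i)\le\sum_{S:\,\beta(S)>0}\frac{\mathrm d}{\mathrm dt}\,\psi_S\big(b_t(S)\big).$$
Integration over $[0,1]$ proves the lemma. ∎
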